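\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\DD}{{}^{C}\mathbb{D}^{\mu}_{0^{+}}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\allowdisplaybreaks

\title{Accessibility and Local Controllability of Analytic Distributed-Order Fractional Systems from an Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

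\begin{document}
\maketitle

\begin{abstract}
We consider autonomous non-linear control systems with a distributed-order Caputo derivative. The dynamics is analytic in the state, the controls take values in a closed set, and the initial state is an equilibrium. Suppose that the distribution of orders is not carried by finitely many rational numbers, as is the case whenever it has a density. We prove that the reachable set, at every positive time, has dense interior relative to the smallest invariant affine subspace through the initial state. Accessibility is therefore equivalent to a rank condition of Kalman type, with no Lie brackets. For each excluded distribution, a quadratic system violates the conclusion. The conclusion does hold for rational orders whose least common denominator exceeds the degree of the minimal polynomial of the linearized drift, and hence for driftless systems of any non-integer order. Under either condition on the orders, we also prove a small-time local controllability theorem of Hermes--Sussmann type for control-affine systems. For odd systems it gives a necessary and sufficient condition. We end with three examples.
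\end{abstract}

\section{Introduction}

Derivatives of distributed order were introduced by Caputo \cite{caputo}, and their analytical theory was developed, among others, by Kochubei \cite{kochubei}. They describe processes whose memory obeys no single power law. Almeida and Morgado \cite{almeida} started the corresponding calculus of variations. Nda\"{\i}rou and Torres then turned to optimal control, first with unconstrained controls \cite{nt20} and afterwards with controls in a closed set \cite{nt21}. A recent survey of fractional optimal control is Reference \cite{survey}.

The maximum principle of Reference \cite{nt21} concerns a free terminal state. As soon as that state is prescribed, a more basic question has to be answered: which states can be reached? The answer also decides whether a maximum principle carries any information. With terminal constraints there is a multiplier in front of the cost (see Reference \cite{bb} for a single order), and when the reachable set is thin every control satisfies the necessary conditions with that multiplier equal to zero.

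For ordinary differential equations, the answer is the foundation of geometric control. By the work of Chow \cite{chow}, Sussmann and Jurdjevic \cite{sj} and Krener \cite{krener}, the reachable set of an analytic system has dense interior in a submanifold, generally curved, whose tangent spaces are spanned by Lie brackets. The proofs compose flows and use the chain rule, and fractional systems have neither. For linear fractional systems, the Kalman criterion was established by Matignon and d'Andr\'ea-Novel \cite{matignon}. The non-linear results known to us, such as Reference \cite{bpt}, require a controllable linear part. We know of no earlier necessary and sufficient condition for accessibility of non-linear fractional systems, even for a single order.

Here we obtain such a condition for autonomous analytic systems started at an equilibrium. This setting includes driftless systems started anywhere. Let $q$ be the least common denominator of the orders, with $q=\infty$ if there is none; the operators of References \cite{almeida,nt20,nt21} all have $q=\infty$. Let $\nu$ be the degree of the minimal polynomial of the linearized drift. If $q>\nu$, then curved orbits do not exist: the reachable set has dense interior in an \emph{affine} subspace, which is found in at most $n$ steps in dimension $n$ (Theorem~\ref{thm:main}). This holds for all systems in our class exactly when $q=\infty$ (Theorem~\ref{thm:sharp}). For control-affine systems with $q>\nu$, we also prove counterparts of the local controllability theorems of Brunovsk\'y \cite{brunovsky} and Sussmann \cite{s83,s87}, with no controllability assumption on the linearization (Theorem~\ref{thm:stlc}).

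The main new tool is the monodromy of the symbol of the operator, which allows us to treat its translates as independent variables. We combine it with several classical ideas. These are the growing exponential inputs of Volterra series theory \cite{rugh}, expansions in elementary differentials, used for Abel equations by Lubich \cite{lubich}, and the search for controls with controllable linearization, as in the work of Sontag \cite{sontag} and in Coron's return method \cite{coron}. We do not use the mean value reduction to one order $\bar\alpha$ made in Reference \cite{nt21}, since that order depends in general on the time and on the trajectory.

Section~\ref{sec:pre} collects the definitions and the known facts that we need. Section~\ref{sec:main} contains the results: a sensitivity analysis (Lemmas~\ref{lem:cont}--\ref{lem:time}), the construction of regular controls (Lemmas~\ref{lem:indep}--\ref{lem:regular}), and the three theorems with their corollaries. Examples are given in Section~\ref{sec:ex}, and conclusions in Section~\ref{sec:conc}.

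\section{Preliminaries}
\label{sec:pre}

Throughout, $\mu$ is a finite non-negative Borel measure on $[0,1]$ with $\mu((0,1])>0$. The case of Reference \cite{nt21} is $\mu(d\alpha)=\psi(\alpha)\,d\alpha$ with $\psi$ continuous. A single order $\alpha$ corresponds to the Dirac measure $\delta_\alpha$.

\begin{Definition}[See References \cite{caputo,kochubei}]
The distributed-order Caputo derivative and its symbol are
\[
\DD x(t)=\int_{[0,1]}{}^{C}D^{\alpha}_{0^{+}}x(t)\,\mu(d\alpha),
\qquad
\phi(s)=\int_{[0,1]}s^{\alpha}\,\mu(d\alpha),
\]
where ${}^{C}D^{0}_{0^{+}}x=x-x(0)$ and ${}^{C}D^{1}_{0^{+}}x=x'$.
\end{Definition}

\begin{Definition}
The \emph{denominator} $q$ of $\mu$ is the least positive integer such that $q\alpha\in\mathbb Z$ for $\mu$-almost every $\alpha$. If there is no such integer, then $q=\infty$.
\end{Definition}

Thus $q<\infty$ if and only if $\mu$ is carried by finitely many rational numbers. Moreover, $q=1$ if and only if $\mu((0,1))=0$, which is the case of ordinary differential equations. On $(0,\infty)$, the function $\phi$ increases to infinity.

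\begin{Lemma}[The integral kernel]
\label{lem:kernel}
There is a positive non-increasing function $k$ on $(0,\infty)$ with Laplace transform $1/\phi$. It extends holomorphically to $\operatorname{Re}t>0$, with $|k(t)|\le k(\operatorname{Re}t)$. There is $p\in(1,\infty)$ such that $k\in L^{p'}(0,T)$ for all $T>0$, where $1/p+1/p'=1$.
\end{Lemma}

\begin{proof}
The function $\phi$ is holomorphic on $\C\setminus(-\infty,0]$, is positive on $(0,\infty)$ and preserves the upper half-plane. Hence it is a complete Bernstein function, and $1/\phi$ is a Stieltjes function \cite[Theorems 6.2 and 7.3]{ssv}. As $1/\phi$ vanishes at infinity, this means that $1/\phi(s)=\int_{[0,\infty)}(s+r)^{-1}\varrho(dr)$ for a non-negative measure $\varrho$. Put $k(t)=\int e^{-rt}\varrho(dr)$. Choose $\beta>0$ with $\mu([\beta,1])>0$. For $t\le1$ we have $tk(t)\le\int_0^tk\le e/\phi(1/t)\le Ct^{\beta}$, so any $p>1/\beta$ will do.
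\end{proof}

We fix such a $p$. As usual, $\DD x=g$ is understood in the integral form $x=x(0)+k*g$, with $x$ continuous and $(k*g)(t)=\int_0^tk(t-r)g(r)\,dr$.

We shall also use a Borsuk--Ulam theorem and the main theorem of elimination theory.

\begin{Lemma}[See Reference \cite{fh}]
\label{lem:bu}
Let $\{\pm1\}^m$ act on the product of spheres $(S^D)^m$ by changing the signs of the factors. Any $d\le D$ continuous real functions, each of which transforms by a non-trivial character of this group, have a common zero.
\end{Lemma}

\begin{proof}
The functions form a section of a sum of $d$ line bundles over $(\R\mathrm P^D)^m$. The top Stiefel--Whitney class of this sum is a product of $d$ non-zero linear forms in $\mathbb F_2[y_1,\dots,y_m]/(y_1^{D+1},\dots,y_m^{D+1})$. It is non-zero because $d\le D$.
\end{proof}

\begin{Lemma}[See Reference \cite{mumford}]
\label{lem:elim}
Consider finite systems of multihomogeneous polynomials of prescribed multidegrees on $(\C^{D+1})^m$. The coefficient vectors of the systems that have a common zero in $(\C\mathrm P^D)^m$ form an algebraic set.
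\end{Lemma}

\section{Main Results}
\label{sec:main}

We study the control system
\begin{equation}
\label{sys}
\DD x(t)=f(x(t),u(t)),\qquad x(0)=0\in\R^n,\qquad u(t)\in\Omega,
\end{equation}
where $\Omega$ is a non-empty closed subset of a Euclidean space and $u$ is measurable and essentially bounded. Any other initial state can be moved to the origin by a translation. The assumptions are the following.
\begin{itemize}
\item[(H1)] The functions $f$ and $\partial f/\partial x$ are continuous on $\R^n\times\Omega$, and each $f(\cdot,\omega)$ is real analytic.
\item[(H2)] Some finite combination $f_0=\sum_i\theta_if(\cdot,\omega_i)$, with $\omega_i\in\Omega$, $\theta_i\in\R$ and $\sum_i\theta_i=1$, satisfies $f_0(0)=0$.
\item[(H3)] We have $q>\nu$, where $\nu$ is the degree of the minimal polynomial of $A=f_0'(0)$.
\end{itemize}
Assumption (H2) holds, in particular, if the origin is an equilibrium for one control value. Assumption (H3) is automatic if $q=\infty$, or just $q>n$. It also holds if the system is driftless, that is, $f_0\equiv0$, and $\mu((0,1))>0$.

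Let $\cR_T$ be the set of endpoints $x(T)$ of the trajectories that exist on $[0,T]$, and let $\cR_T^{\mathrm{pc}}$ be the subset obtained with piecewise constant controls. The system is \emph{accessible} at time $T$ if $\cR_T$ has non-empty interior in $\R^n$. Define
\begin{equation}
\label{W}
W^0=\{0\},\qquad W^{l+1}=W^l+\operatorname{span}f(W^l\times\Omega),\qquad W=W^n.
\end{equation}
Then $W$ is the smallest linear subspace with $f(W\times\Omega)\subset W$. Equation \eqref{sys} can be solved within $W$, so uniqueness gives $\cR_T\subset W$. We call the equality $W=\R^n$ the \emph{rank condition}. For $f=Ax+Bu$ with unconstrained $u$, it is Kalman's condition.

Most of the work concerns the control-affine system
\begin{equation}
\label{aff}
\DD x=F(x,u):=f_0(x)+\sum_{i=1}^mu_if_i(x),\qquad x(0)=0,\qquad f_0(0)=0,
\end{equation}
with $f_0,\dots,f_m$ analytic on $\R^n$ and, unless otherwise stated, $u(t)\in\R^m$. In this case $W$ is the smallest subspace that every $f_i$ maps into itself.

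\subsection{Sensitivity Analysis}

The lemmas of this subsection adapt standard arguments to the kernel $k$. They do not use (H3).

\begin{Lemma}[Continuity of solutions]
\label{lem:cont}
Let $(x,u)$ solve \eqref{sys} on $[0,T]$. Let $u^j$ be uniformly bounded controls such that $f(x,u^j)\to f(x,u)$ weakly$^*$ in $L^\infty$. Then, for large $j$, their trajectories $x^j$ exist on $[0,T]$, and $x^j\to x$ uniformly.
\end{Lemma}

\begin{proof}
Cut off $f$ outside a bounded neighborhood of $x([0,T])$. For the control values involved, it then has a global Lipschitz constant $\Lambda$ in the state. Choose $\gamma$ with $\Lambda/\phi(\gamma)\le1/2$. The integral equation is a contraction for the norm $\sup e^{-\gamma t}|x(t)|$, and
\[
\|x^j-x\|_\infty\le2e^{\gamma T}\,\big\|k*\big(f(x,u^j)-f(x,u)\big)\big\|_\infty .
\]
The convolutions are equicontinuous and tend to zero pointwise, hence uniformly. For large $j$, the cut-off is therefore inactive.
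\end{proof}

Let $\cU_T$ be the set of $u\in L^p([0,T],\R^m)$ for which \eqref{aff} has a solution on $[0,T]$, and put $E_T(u)=x(T)\in W$. We call $u$ \emph{regular} if $dE_T(u)$ maps onto $W$.

\begin{Lemma}[Analyticity of the endpoint map]
\label{lem:anal}
The set $\cU_T$ is open and connected in $L^p$, and the trajectory depends real analytically on $u\in\cU_T$. If one regular control exists, then the regular controls are open and dense in $\cU_T\cap L^\infty$ for the $L^\infty$ norm.
\end{Lemma}

\begin{proof}
Since $k\in L^{p'}$, the map $(x,u)\mapsto x-k*F(x,u)$ is analytic from $C\times L^p$ to $C$. Its derivative in $x$ has the form $\xi\mapsto\xi-k*(M\xi)$ with $M\in L^p$. For the weighted norm used above, $\xi\mapsto k*(M\xi)$ has norm at most $\|e^{-\gamma t}k\|_{p'}\|M\|_p$, which is less than one for large $\gamma$. This estimate gives uniqueness of solutions. By the analytic implicit function theorem, it also gives openness and analyticity.

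Delay $u\in\cU_T$ by $\tau\in[0,T]$, inserting zero on $[0,\tau)$. Since $F(0,0)=0$, the trajectory is delayed in the same way. We obtain a continuous path in $\cU_T$ from $u$ to $0$, so $\cU_T$ is connected.

If a regular control exists, then there are fixed directions $v_l$ for which the analytic function $u\mapsto\det(dE_T(u)v_l)_l$, computed in a basis of $W$, is not identically zero. Suppose that it vanished on an $L^\infty$ ball. Its Taylor coefficients at the center would vanish on $L^\infty$, hence on $L^p$. By connectedness it would vanish on $\cU_T$, a contradiction. Finally, regularity is an open condition.
\end{proof}

\begin{Lemma}[Passage to finitely many control values]
\label{lem:chatter}
Let $\Omega_0\subset\R^m$ be finite. Let $v\in\cU_T$ be regular, with values in a compact subset of the interior of $\operatorname{conv}\Omega_0$. Then piecewise constant controls with values in $\Omega_0$ reach, at time $T$, a whole neighborhood of $E_T(v)$ in $W$.
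\end{Lemma}

\begin{proof}
Apply the inverse function theorem along $\dim W$ bounded directions. We obtain controls $v_y$ with values in $\operatorname{conv}\Omega_0$, depending continuously in $L^\infty$ on $y\in W$, $|y|\le r$, such that $E_T(v_y)=E_T(v)+y$. A triangulation of $\operatorname{conv}\Omega_0$ provides continuous barycentric coordinates.

Divide $[0,T]$ into $j$ equal intervals. On each of them, use the points of $\Omega_0$ in a fixed order, for durations equal to the integrals of the barycentric coordinates of $v_y$. The resulting control $v_y^j$ depends continuously on $y$ in $L^p$. Moreover, $v^j_{y_j}\to v_y$ weakly$^*$ whenever $y_j\to y$. By Lemma~\ref{lem:cont} and compactness, for large $j$ we have $v^j_y\in\cU_T$ and $|E_T(v_y^j)-E_T(v_y)|\le r/2$ for all $|y|\le r$.

For $z\in W$ with $|z|\le r/2$, the map $y\mapsto z+E_T(v_y)-E_T(v^j_y)$ has a fixed point by Brouwer's theorem. At that point $E_T(v_y^j)=E_T(v)+z$.
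\end{proof}

We next expand the trajectory of \eqref{aff} for the control $(\rho_1u_1,\dots,\rho_mu_m)$ as $\sum_{\bj}\rho^{\bj}x_{\bj}$, over non-zero multi-indices $\bj\in\mathbb N^m$. Comparing coefficients gives
\begin{equation}
\label{cascade}
x_{\bj}=k*(Ax_{\bj}+P_{\bj}),
\end{equation}
where, with $e_i$ the $i$-th unit vector,
\begin{equation}
\label{Pj}
\begin{split}
P_{\bj}={}&\sum_{r\ge2}\frac1{r!}\sum_{\bj_1+\dots+\bj_r=\bj}f_0^{(r)}(0)(x_{\bj_1},\dots,x_{\bj_r})\\
&+\sum_{i=1}^mu_i\sum_{r\ge0}\frac1{r!}\sum_{\bj_1+\dots+\bj_r+e_i=\bj}f_i^{(r)}(0)(x_{\bj_1},\dots,x_{\bj_r}).
\end{split}
\end{equation}

\begin{Definition}
\label{def:V}
Recursively, $V_{\bj}$ is the smallest $A$-invariant subspace of $\R^n$ that contains all the vectors $f_i^{(r)}(0)(y_1,\dots,y_r)$ with $y_a\in V_{\bj_a}$, for all the indices $(i,\bj_1,\dots,\bj_r)$, $0\le i\le m$, that occur in \eqref{Pj}.
\end{Definition}

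For instance, $V_{e_i}=\operatorname{span}\{A^lf_i(0):l\ge0\}$. By induction, $x_{\bj}$ takes values in $V_{\bj}$, and $V_{\bj}\subset W$. The sum of all the $V_{\bj}$ is stable under every multilinear map $f_i^{(r)}(0)$, hence under every $f_i$ by analyticity. Therefore $\sum_{\bj}V_{\bj}=W$.

Fix positive integer weights $w_1,\dots,w_m$; they may be taken equal to one except in Theorem~\ref{thm:stlc}. Put
\[
|\bj|=\sum_iw_ij_i,\qquad W_l=\sum_{|\bj|\le l}V_{\bj},
\]
and fix $N\ge\max_iw_i$ with $W_N=W$. Let $X=(x_{\bj})_{|\bj|\le N}$ and $\bV=\bigoplus_{|\bj|\le N}V_{\bj}$, an external direct sum. Then \eqref{cascade} reads
\[
X=k*\big(\bA X+P(X,u)\big),\qquad\bA=A\oplus\dots\oplus A.
\]
The matrix $\bA$ has the same minimal polynomial as $A$. The map $P$ is polynomial. Its partial derivative $P_X$ is strictly block triangular with respect to $|\bj|$, and $P_X(0,0)=0$. We write $X_T(u)=X(T)\in\bV$.

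\begin{Lemma}[Analyticity in time]
\label{lem:time}
If $u$ is a polynomial in $t$, then $T\mapsto X_T(u)$ is real analytic on $(0,\infty)$.
\end{Lemma}

\begin{proof}
Let $\mathcal H_\gamma$ be the Banach space of holomorphic functions $y$ on the sector $|\arg t|<\pi/3$ with $\sup e^{-\gamma|t|}|y(t)|<\infty$. On this sector $|k(t)|\le k(|t|/2)$. Hence the formula
\[
(k*y)(t)=t\int_0^1k(\theta t)\,y((1-\theta)t)\,d\theta
\]
defines an operator on $\mathcal H_\gamma$ of norm at most $2/\phi(2\gamma)$. The union of the spaces $\mathcal H_\gamma$ is an algebra that contains the polynomials. We can thus solve the equations \eqref{cascade} in this union, one after the other, by Neumann series with $\gamma$ large.
\end{proof}

\subsection{Construction of Regular Controls}

In this subsection we consider \eqref{aff} and assume (H3). The assumption enters only through the next lemma.

\begin{Lemma}[Independence of the translates of the symbol]
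\label{lem:indep}
Let $\tau_1,\dots,\tau_r\ge0$ be distinct, and let $Q$ be a complex polynomial in $r$ variables, of degree at most $\nu<q$ in each of them. If $Q(\phi(s+\tau_1),\dots,\phi(s+\tau_r))=0$ for all large real $s$, then $Q=0$.
\end{Lemma}

\begin{proof}
The function $\Phi(z)=\int e^{\alpha z}\mu(d\alpha)$ is entire, and $\phi(s)=\Phi(\log s)$. Let $0\le l<l'\le\nu$. Since $0<l'-l<q$, the measure $(e^{2\pi\mathrm il\alpha}-e^{2\pi\mathrm il'\alpha})\mu(d\alpha)$ is not zero. Its Laplace transform $\Phi(z+2\pi\mathrm il)-\Phi(z+2\pi\mathrm il')$ therefore has only isolated zeros. Choose a large real $s$ such that each of the sets
\[
S_a=\{\Phi(\log(s+\tau_a)+2\pi\mathrm il):0\le l\le\nu\},\qquad 1\le a\le r,
\]
has $\nu+1$ elements. Continue the given identity analytically along loops based at $s$ in $\C\setminus\{-\tau_1,\dots,-\tau_r\}$. The winding numbers around the $r$ points can be prescribed independently. Hence $Q$ vanishes on $S_1\times\dots\times S_r$, and the bound on its degrees gives $Q=0$.
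\end{proof}

To exploit this lemma, we temporarily let the controls act over an infinite past. Fix $s_0>0$ with $\phi(s_0)>\|A\|$. Let $\cE$ be the space of continuous functions $y$ on $(-\infty,0]$ such that $e^{-s_0t}y(t)\to0$ as $t\to-\infty$, with the norm $\sup e^{-s_0t}|y(t)|$. It is a Banach algebra. An \emph{exponential sum} is a finite linear combination of functions $e^{st}$ with real $s>s_0$. Exponential sums are dense in $\cE$, by the Weierstrass theorem in the variable $e^t$. Functions with compact support are dense as well.

The operator $\cK y(t)=\int_0^\infty k(r)y(t-r)\,dr$ has norm at most $1/\phi(s_0)$ on $\cE$. Thus $\cG=\sum_{l\ge0}\bA^l\cK^{l+1}$ is bounded, and for every constant vector $y$,
\begin{equation}
\label{Gexp}
\cG(e^{st}y)=e^{st}(\phi(s)-\bA)^{-1}y,\qquad s>s_0.
\end{equation}
For $u\in\cE^m$, the triangular system $X=\cK(\bA X+P(X,u))$, or equivalently $X=\cG P(X,u)$, has a unique solution with components in $\cE$. It takes values in $\bV$. The map $\cX(u)=X(0)$ is a continuous polynomial map, and we extend it to complex controls.

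We record three facts. First, $X(t)=\cX(u(\cdot+t))$ for $t\le0$. Second, if $u$ is an exponential sum, then so is $X$. Third, if $u$ vanishes on $(-\infty,-T]$, then $\cX(u)=X_T(u(\cdot-T))$.

The coefficients of the linearization along $u$ form the pair of matrices
\[
M_u(t)=(P_X,P_u)(X(t),u(t)).
\]
Let $\cM$ be the span of all $M_u(0)$ with $u\in\cE^m$ real. It contains every $M_u(t)$. Let $\bU$ be the smallest $\bA$-invariant subspace that, for every $(C,B)\in\cM$, is $C$-invariant and contains the range of $B$. The derivative of $X$ in a direction $v$ is the finite sum
\begin{equation}
\label{lin}
\Xi=\sum_{r=0}^{N-1}(\cG P_X)^r\,\cG(P_uv),
\end{equation}
which takes values in $\bU$. Integrating along rays from the zero control, we see that $\cX$ itself takes values in $\bU$. We denote complexifications by a subscript $\C$.

\begin{Lemma}[Linearization along an exponential sum]
\label{lem:key}
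Let $u$ be a complex exponential sum such that the pairs $M_u(t)$, $t\le0$, span $\cM_\C$. Then the vectors $d\cX(u)(e^{st}e_i)$, with $s>s_0$ and $1\le i\le m$, span $\bU_\C$.
\end{Lemma}

\begin{proof}
Write $M_u(t)=\sum_{\sigma\ge0}e^{\sigma t}(C_\sigma,B_\sigma)$, a finite sum. We have $C_0=P_X(0,0)=0$. The pairs $(C_\sigma,B_\sigma)$ span $\cM_\C$, so $\bU_\C$ is spanned by the ranges of the products
\begin{equation}
\label{words}
\bA^{l_r}C_{\sigma_r}\cdots\bA^{l_1}C_{\sigma_1}\bA^{l_0}B_{\sigma_0},
\qquad\sigma_0\ge0,\quad\sigma_1,\dots,\sigma_r>0,\quad l_0,\dots,l_r\ge0.
\end{equation}
By triangularity, only $r<N$ matters. Let the row vector $\eta$ annihilate all the vectors $d\cX(u)(e^{st}e_i)$. It suffices to show that $\eta$ annihilates \eqref{words}.

For a sequence $(\sigma_0,\dots,\sigma_r)$ as above, put $\tau_a=\sigma_0+\dots+\sigma_a$. These numbers increase strictly, so the set $S=\{\tau_0,\dots,\tau_r\}$ determines the sequence. Let $\Theta$ be the union of the finitely many sets $S$ that occur. Introduce independent variables $Z_\tau$, $\tau\in\Theta$, and define
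\[
g_S(Z)=\eta\,(Z_{\tau_r}-\bA)^{-1}C_{\sigma_r}\cdots(Z_{\tau_1}-\bA)^{-1}C_{\sigma_1}(Z_{\tau_0}-\bA)^{-1}B_{\sigma_0}.
\]
By \eqref{Gexp} and \eqref{lin}, the sum $\sum_Sg_S(Z)$ vanishes at $Z_\tau=\phi(s+\tau)$ for every $s>s_0$.

Let $\chi$ be the minimal polynomial of $\bA$. Then $\chi(z)(z-\bA)^{-1}$ is a polynomial of degree $\nu-1$, and each variable occurs in at most one resolvent of each $g_S$. Consequently,
\[
\Big(\prod_{\tau\in\Theta}\chi(Z_\tau)\Big)\sum_Sg_S(Z)
\]
is a polynomial of degree at most $\nu$ in each variable. By Lemma~\ref{lem:indep}, $\sum_Sg_S=0$ identically.

Fix $S'\subset\Theta$ and let $Z_\tau\to\infty$ for all $\tau\notin S'$. This gives $\sum_{S\subset S'}g_S=0$. By induction on the size of $S$, every $g_S$ vanishes. Expanding the resolvents at infinity, we find that $\eta$ annihilates \eqref{words}.
\end{proof}

Given scalar functions $b_{ia}$, with $1\le i\le m$ and $0\le a\le D$, we denote by $u^c$ the control with components
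\[
u^c_i=\sum_{a=0}^Dc_{ia}b_{ia}.
\]
We call $c$ \emph{non-degenerate} if each of the $m$ vectors $c_i=(c_{i0},\dots,c_{iD})$ is non-zero.

\begin{Lemma}[Infinite horizon]
\label{lem:inf}
For every $D\ge0$ there are real exponential sums $b_{ia}$ such that, for every non-degenerate complex $c$, the vectors $d\cX(u^c)(e^{st}e_i)$ span $\bV_\C$.
\end{Lemma}

\begin{proof}
We first prove the statement with $\bU$ in place of $\bV$. By density, there are real exponential sums $u^1,\dots,u^d$ such that the pairs $M_{u^l}(0)$ form a basis of $\cM$. Let $s_1,\dots,s_L$ list their exponents. By continuity, we still obtain a basis if the exponents are moved slightly, even by different amounts in different components of the control. Choose numbers $s_{iah}$ close enough to $s_h$ for this purpose, and such that the whole family $(s_{iah})$ is linearly independent over $\mathbb Q$. Put $b_{ia}=\sum_{h=1}^Le^{s_{iah}t}$.

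For the control with components $u_i=\sum_{a,h}z_{iah}e^{s_{iah}t}$, the pair $M_u(0)$ is a polynomial $\mathbf m(z)$. By translation,
\[
M_{u^c}(t)=\mathbf m\big((c_{ia}e^{s_{iah}t})_{i,a,h}\big).
\]
Suppose that a linear functional $\ell$ on $\cM_\C$ annihilates these pairs for all $t\le0$. Distinct monomials in $z$ give distinct exponentials in $t$. Hence $\ell(\mathbf m(z))=0$ for every $z$ supported on the indices $(i,a,h)$ with $c_{ia}\ne0$. For each $i$ there is such an $a$, so these $z$ include perturbed copies of $u^1,\dots,u^d$. Thus $\ell=0$, and Lemma~\ref{lem:key} applies.

It remains to prove that $\bU=\bV$. Taking $c$ real, we see that $\cX:\cE^m\to\bU$ is a submersion at some point. Its image therefore has non-empty interior in $\bU$. In particular the image spans $\bU$, so $\bU\subset\bV$. The image is invariant under the scalings $x_{\bj}\mapsto\rho^{\bj}x_{\bj}$. Hence $\bU=\bigoplus U_{\bj}$ for certain subspaces $U_{\bj}\subset V_{\bj}$.

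Let $u$ be a real exponential sum, and write $X(t)=\sum_\sigma e^{\sigma t}Y_\sigma$. Every $Y_\sigma$ lies in $\bU$, and so
\[
\bA\cX(u)+P(\cX(u),u(0))=\sum_\sigma\phi(\sigma)Y_\sigma\in\bU.
\]
By density, the left-hand side lies in $\bU$ for all $u\in\cE^m$. A bounded modification of $u$ on $[-\varepsilon,0]$ can give $u(0)$ any prescribed value, while changing $\cX(u)$ by $O(\int_0^\varepsilon k)$. It follows that
\begin{equation}
\label{inv}
\bA X+P(X,\omega)\in\bU
\end{equation}
for all $\omega\in\R^m$ and all $X$ in the image of $\cX$. Since $P$ is polynomial, \eqref{inv} holds for all $X\in\bU$.

Assume inductively that $U_{\bl}=V_{\bl}$ for $|\bl|<|\bj|$. By \eqref{inv}, the space $U_{\bj}$ is $A$-invariant and contains the values of $P_{\bj}$ for all $x_{\bl}\in V_{\bl}$ and $u\in\R^m$. Separate the terms of \eqref{Pj} by their degrees in the variables $x_{\bl}$ and $u_i$, and polarize. We find that $U_{\bj}$ contains all the vectors in Definition~\ref{def:V}. Hence $U_{\bj}=V_{\bj}$.
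\end{proof}

Complex values of $c$ were allowed so that we can now pass to arbitrarily short times.

\begin{Lemma}[Finite horizon]
\label{lem:fin}
Let $T>0$ and $D\ge0$. There are continuous real functions $b_{ia}$ and finitely many continuous controls $v_l$ on $[0,T]$ such that, for every non-degenerate real $c$, the vectors $dX_T(u^c)v_l$ span $\bV$.
\end{Lemma}

\begin{proof}
We may assume that $\bV\ne\{0\}$. Start from Lemma~\ref{lem:inf}, with $c$ in the product of the unit spheres of $\C^{D+1}$. By compactness, finitely many directions $v_l$ suffice for all these $c$. Each $v_l$ has only one non-zero component, say the one with index $i(l)$.

All derivatives of $\cX$ take values in $\bV_\C$. The spanning property is therefore stable, uniformly in $c$, under small perturbations in $\cE$ of the $b_{ia}$ and of the non-zero components of the $v_l$. We may thus replace these finitely many scalar functions by real ones that vanish on $(-\infty,-T_0]$ and are polynomials on $[-T_0,0]$, for some $T_0$. After translation by $T_0$, they become polynomials on $[0,\infty)$ that vanish at $0$.

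Choose a basis of $\bV$ made of bases of the spaces $V_{\bj}$. For $t>0$, consider the matrix with columns $dX_t(u^c)v_l$. An entry in a row of type $\bj$ and in column $l$ is multihomogeneous in $(c_1,\dots,c_m)$ of multidegree $\bj-e_{i(l)}$, and is zero if this has a negative entry. The minors of order $\dim\bV$ are therefore multihomogeneous polynomials in $c$, of multidegrees independent of $t$. By Lemma~\ref{lem:time} and polynomial interpolation, their coefficients are real analytic in $t>0$.

For $t=T_0$, these minors have no common zero in $(\C\mathrm P^D)^m$. By Lemma~\ref{lem:elim}, the same is true for every $t$ outside the zero set of a non-zero analytic function on $(0,\infty)$. Choose such a $t\le T$, and delay all the controls by $T-t$.
\end{proof}

We now return to the full system. A multi-index is called \emph{even} if all its entries are even. We shall refer to the condition
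\begin{equation}
\label{hermes}
V_{\bj}\subset W_{|\bj|-1}\qquad\text{for every even }\bj\ne0.
\end{equation}
It holds trivially when $|\bj|>N$, so it consists of finitely many inclusions.

\begin{Lemma}[Existence of regular controls]
\label{lem:regular}
For every $T>0$, the set $\cU_T$ contains a regular control. If \eqref{hermes} holds, then it contains regular controls $u$ of arbitrarily small $L^\infty$ norm with $E_T(u)=0$.
\end{Lemma}

\begin{proof}
Choose subspaces $N_l$ with $W_l=N_1\oplus\dots\oplus N_l$ for $l\le N$, and let $\pi_l:W\to N_l$ be the projections. The linear map
\[
\Pi:\bV\to W,\qquad\Pi X=\sum_{|\bj|\le N}\pi_{|\bj|}x_{\bj},
\]
is onto. Apply Lemma~\ref{lem:fin} with $D=\dim\bV$, and fix a non-degenerate real $c$. Put $u_y=u^c+\sum_ly_lv_l$ and $\Delta_\varepsilon u=(\varepsilon^{w_i}u_i)_i$, and define
\[
H(\varepsilon,y)=\sum_{l=1}^N\varepsilon^{-l}\,\pi_lE_T(\Delta_\varepsilon u_y).
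\]
The Taylor series of $E_T(\Delta_\varepsilon u_y)$ in $\varepsilon$ is $\sum_{\bj}\varepsilon^{|\bj|}x_{\bj}(T)$, and $\pi_lx_{\bj}=0$ when $|\bj|<l$. Hence $H$ extends analytically to a neighborhood of $(0,0)$, with $H(0,y)=\Pi X_T(u_y)$. The derivative $\partial_yH$ is onto $W$ at $(0,0)$, and so also nearby. It follows that $\Delta_\varepsilon u_y$ is regular for all small $y$ and small $\varepsilon>0$.

Now assume \eqref{hermes}. Then $\pi_{|\bj|}$ vanishes on $V_{\bj}$ for even $\bj$. For the control $u^c$, changing the sign of $c_i$ multiplies $x_{\bj}(T)$ by $(-1)^{j_i}$. By Lemma~\ref{lem:bu}, we can choose $c\in(S^D)^m$ so that $x_{\bj}(T)=0$ for every $\bj$ with $|\bj|\le N$ that is not even. With this choice, $H(0,0)=0$. The implicit function theorem gives $y(\varepsilon)\to0$ with $H(\varepsilon,y(\varepsilon))=0$. The controls $\Delta_\varepsilon u_{y(\varepsilon)}$ have the required properties.
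\end{proof}

\subsection{The Rank Condition of Distributed Order}

We can now prove the main theorem.

\begin{Theorem}[Reachable sets are flat]
\label{thm:main}
Assume (H1)--(H3), and let $W$ be given by \eqref{W}. For every $T>0$,
\[
\cR_T\subset\overline{\operatorname{int}_W\cR_T^{\mathrm{pc}}}\subset W.
\]
In particular, whenever $\cR_T$ is non-empty, system \eqref{sys} is accessible at time $T$ if and only if $W=\R^n$.
\end{Theorem}

The set $\cR_T$ is non-empty for small $T$. It is non-empty for all $T$ if the origin is an equilibrium for some control value.

\begin{proof}
Let $z\in\cR_T$. Its control is a limit in measure of uniformly bounded piecewise constant controls with values in $\Omega$. By Lemma~\ref{lem:cont}, we may assume that $z$ is reached by a piecewise constant control.

Choose a finite list $\omega_0,\dots,\omega_m\in\Omega$, with $m\ge1$, that contains the values of this control, the values used in (H2), and enough values to produce $W$ in \eqref{W}. Give the coefficient $\theta_i=0$ to the values not used in (H2). Keep $f_0$ as in (H2), and put $f_i=f(\cdot,\omega_i)-f(\cdot,\omega_0)$ for $i\ge1$. The fields $f_0,\dots,f_m$ have the same linear span as the fields $f(\cdot,\omega_i)$. The resulting system \eqref{aff} therefore has the same $W$ and the same $A$. With $\theta=(\theta_1,\dots,\theta_m)$ and $e_0=0$, we have
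\[
F(\cdot,e_i-\theta)=f(\cdot,\omega_i),\qquad0\le i\le m.
\]
The set $\Omega_0=\{e_i-\theta:0\le i\le m\}$ is the vertex set of a simplex with non-empty interior. Controls with values in $\Omega_0$ produce trajectories of \eqref{sys}, and $z=E_T(v^0)$ for one such control $v^0$.

Move $v^0$ slightly towards the center of the simplex. By Lemmas~\ref{lem:anal} and \ref{lem:regular}, a further arbitrarily small change in $L^\infty$ makes it regular. We obtain regular controls $v$, with values in a compact subset of the open simplex, such that $E_T(v)$ is as close to $z$ as we wish. By Lemma~\ref{lem:chatter}, $E_T(v)\in\operatorname{int}_W\cR_T^{\mathrm{pc}}$.
\end{proof}

The arithmetic condition on the orders cannot be removed.

\begin{Theorem}[Sharpness]
\label{thm:sharp}
Suppose that $q<\infty$. Then there is a single-input system \eqref{aff}, with $F$ a polynomial of degree two, that satisfies the rank condition although all its trajectories lie in a fixed quadric hypersurface. For $\mu=\delta_{1/q}$, it can be chosen with $\nu=q$. Consequently, the conclusion of Theorem~\ref{thm:main} holds for all systems satisfying (H1) and (H2) if and only if $q=\infty$.
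\end{Theorem}

\begin{proof}
Here $\phi(s)$ is a non-constant polynomial in $s^{1/q}$. Consider the functions $\xi=\phi(s)$, $\xi'=\phi(s')$ and $\zeta=\phi(s+s')$ of $s,s'>0$. Both $s^{1/q}$ and $(s')^{1/q}$ are integral over the ring $\R[\xi,\xi']$. The same then holds for $s+s'$, for $(s+s')^{1/q}$ and for $\zeta$. Dividing a monic equation for $\zeta$ by its leading power gives an addition formula
\begin{equation}
\label{add}
1=\sum_{j=1}^d\ \sum_{0\le a,b<L}c_{jab}\,\xi^a(\xi')^b\zeta^{-j}
\end{equation}
with real coefficients. With $y_0=u$ and $z_{d+1}=0$, consider the system
\[
\DD y_i=y_{i-1}\quad(1\le i\le L),\qquad
\DD z_j=z_{j+1}+\sum_{a,b}c_{jab}\,y_{L-a}\,y_{L-b}\quad(1\le j\le d).
\]
For $u\in\cE$, its solution satisfies $y_i=\cK^iu$ and $z_1=\sum_{j,a,b}c_{jab}\cK^j(y_{L-a}y_{L-b})$. By \eqref{add}, we have $z_1=y_L^2$ when $u$ is an exponential sum. By density, this holds for all $u\in\cE$. It therefore holds for all continuous controls on $[0,T]$ that vanish at $0$, and then for all bounded controls by Lemma~\ref{lem:cont}.

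Restrict the system to its subspace $W$, so that the rank condition holds. The coordinate $y_L$ does not vanish identically on $W$, as the control $u=1$ shows. Hence $z_1=y_L^2$ defines a proper quadric in $W$.

If $\mu=\delta_{1/q}$, then $1=(\xi^q+(\xi')^q)\zeta^{-q}$. The same argument applies with $L=d=q$ and with the single non-linear equation $\DD z_q=2uy_q$. In this case $W=\R^{2q}$, and $A$ consists of two nilpotent Jordan blocks of size $q$.
\end{proof}

We give three consequences of the rank condition. The first concerns the maximum principle. For a bounded $u\in\cU_T$ and $\eta\in\R^n$, let $\lambda\in L^1$ solve
\[
\lambda(t)=k(T-t)\eta+\int_t^Tk(r-t)\,F_x(x(r),u(r))^{\top}\lambda(r)\,dr.
\]
This is the integral form of the adjoint system of Reference \cite{nt21}, with no running cost and with terminal datum $\eta$. The control $u$ is \emph{abnormal} if, for some $\eta\ne0$, the value $u(t)$ maximizes $\omega\mapsto\lambda(t)\cdot F(x(t),\omega)$ over $\R^m$ for almost every $t$.

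\begin{Corollary}[Abnormal controls]
Consider \eqref{aff} under (H3). If the rank condition holds, then the abnormal controls form a closed nowhere dense subset of $\cU_T\cap L^\infty$. Otherwise, every control in $\cU_T\cap L^\infty$ is abnormal.
\end{Corollary}

\begin{proof}
The maximality condition means that $\lambda\cdot f_i(x)=0$ almost everywhere for $1\le i\le m$. The linearized state is $\xi=k*g$ with $g=F_x\xi+\sum_iv_if_i(x)$. By Fubini's theorem, $\int_0^T\lambda\cdot g=\eta\cdot\xi(T)+\int_0^T\lambda\cdot F_x\xi$. Hence
\[
\eta\cdot dE_T(u)v=\sum_i\int_0^Tv_i\,\lambda\cdot f_i(x)\,dt.
\]
Thus $u$ is abnormal exactly when $dE_T(u)$ is not onto $\R^n$. Now apply Lemmas~\ref{lem:anal} and \ref{lem:regular}.
\end{proof}

\begin{Corollary}[Other initial states]
Assume (H1)--(H3) and the rank condition, and let each $f(\cdot,\omega)$ have at most linear growth. For every $T>0$, the system is accessible at time $T$ from all initial states outside a closed set of measure zero.
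\end{Corollary}

\begin{proof}
Take a regular control $v$ as in the proof of Theorem~\ref{thm:main}, and $n$ bounded directions with non-zero Jacobian determinant. By linear growth, the trajectories exist on $[0,T]$ for every initial state. The implicit function argument of Lemma~\ref{lem:anal} shows that the determinant is an analytic function of the initial state. Its zero set is therefore closed and null. Outside that set, the proof of Lemma~\ref{lem:chatter} applies unchanged.
\end{proof}

Minimal realizations of ordinary analytic systems are unique up to a diffeomorphism \cite{s77}. When $q=\infty$, we obtain uniqueness up to a \emph{linear} map, as in Kalman's linear theory \cite{kalman}. Equip \eqref{sys} with an output $h(x)$, analytic on $\R^n$. We call $(f,h)$ \emph{minimal} if the rank condition holds and there is no non-zero subspace $Y$ such that
\begin{equation}
\label{unobs}
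h(x+y)=h(x),\quad f(x+y,\omega)-f(x,\omega)\in Y\qquad(x\in\R^n,\ y\in Y,\ \omega\in\Omega).
\end{equation}

\begin{Corollary}[Linear rigidity]
Let $q=\infty$. Let $(f,h)$ and $(\tilde f,\tilde h)$ be minimal, satisfy (H1) with the same $\Omega$, and have the origin as an equilibrium for the same control value. Suppose that, for one $T>0$, the two outputs at time $T$ agree for every control for which both trajectories exist. Then there is a linear isomorphism $S$ such that $\tilde f(Sx,\omega)=Sf(x,\omega)$ and $\tilde h(Sx)=h(x)$ for all $x$ and $\omega$.
\end{Corollary}

\begin{proof}
Let $\Gamma$ be the subspace \eqref{W} of the product system, in which both systems are driven by the same control. By Theorem~\ref{thm:main}, $h(x)=\tilde h(\tilde x)$ on a non-empty open subset of $\Gamma$, hence on all of $\Gamma$. The projections of $\Gamma$ to the two factors are invariant subspaces, so both projections are onto.

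Put $Y=\{y:(y,0)\in\Gamma\}$. Given $x$, choose $\tilde x$ with $(x,\tilde x)\in\Gamma$. For $y\in Y$, comparing the points $(x,\tilde x)$ and $(x+y,\tilde x)$ of $\Gamma$ gives \eqref{unobs}. Hence $Y=\{0\}$. The same holds in the other factor, so $\Gamma$ is the graph of a linear isomorphism $S$. The invariance of $\Gamma$ gives the identity for the dynamics.
\end{proof}

\subsection{Small-Time Local Controllability}

The rank condition alone does not place the origin in the interior of $\cR_T$. For example, the system $\DD y=u$, $\DD z=y^2$ has $z\ge0$. In the next theorem, the even multi-indices play the part of Sussmann's bad brackets.

\begin{Theorem}[Local controllability]
\label{thm:stlc}
Consider \eqref{aff} under (H3), with controls in a closed set $\Omega\subset\R^m$ such that $0\in\operatorname{int}\operatorname{conv}\Omega$.
\begin{itemize}
\item[(i)] If the rank condition holds, and \eqref{hermes} holds for some positive integer weights, then $0\in\operatorname{int}\cR_T^{\mathrm{pc}}$ for every $T>0$.
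\item[(ii)] Suppose that the system is odd, that is, $F(-x,-u)=-F(x,u)$. Then, for every $T>0$, we have $0\in\operatorname{int}\cR_T$ if and only if the rank condition holds.
\end{itemize}
\end{Theorem}

\begin{proof}
The affine hull of $\Omega$ is $\R^m$, so $W$ is the same as for unconstrained controls. Choose a finite set $\Omega_0\subset\Omega$ with $0\in\operatorname{int}\operatorname{conv}\Omega_0$. In case (i), Lemma~\ref{lem:regular} gives a regular control $v$ with $E_T(v)=0$, so small that Lemma~\ref{lem:chatter} applies. This proves (i).

In case (ii), the field $f_0$ is odd and $f_1,\dots,f_m$ are even. Thus $f_0^{(r)}(0)=0$ for even $r$, and $f_i^{(r)}(0)=0$ for odd $r$ and $i\ge1$. By induction in Definition~\ref{def:V}, we get $V_{\bj}=\{0\}$ whenever $j_1+\dots+j_m$ is even. Hence \eqref{hermes} holds, and (i) gives sufficiency. Necessity follows from $\cR_T\subset W$.
\end{proof}

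\section{Illustrative Examples}
\label{sec:ex}

We first drive $n$ copies of the bilinear equation in the example of Reference \cite{nt21} by one common on--off control:
\[
\DD x_j=b_j\,u\,x_j,\qquad x_j(0)=a_j>0,\qquad1\le j\le n,\qquad u(t)\in\{0,2\},
\]
where the $b_j$ are distinct and non-zero. With the ordinary derivative, $x_j(T)=a_j\exp(b_j\int_0^Tu)$, and the reachable set is a curve. Now take $\mu(d\alpha)=(\alpha/3)\,d\alpha$, as in that example, or any $\mu$ with $\mu((0,1))>0$. The system is driftless, so (H1)--(H3) hold after translation. With $B=\operatorname{diag}(b_j)$, formula \eqref{W} gives
\[
W=\operatorname{span}\{Ba,B^2a,\dots,B^na\}=\R^n.
\]
By Theorem~\ref{thm:main}, this single switch reaches an open subset of $\R^n$ at every positive time.

Next, for the same measures $\mu$, consider
\[
\DD x_j=x_1^{2j-2}\,u,\qquad x_j(0)=0,\qquad1\le j\le n.
\]
Its linearization at the origin moves only $x_1$. With the ordinary derivative, the state is confined to the curve $x_j=x_1^{2j-1}/(2j-1)$. The system is odd and driftless, with $W^1=\R e_1$ and $W^2=\R^n$. By Theorem~\ref{thm:stlc}, arbitrarily small controls reach a neighborhood of the origin in arbitrarily short time. Multiplying $u$ by $\rho$ multiplies $x_j$ by $\rho^{2j-1}$. With $\Omega=\R$, it follows that $\cR_T=\R^n$ for every $T>0$.

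Finally, consider the system
\[
\DD y_1=u,\qquad\DD y_2=y_1,\qquad\DD z_2=2uy_2,\qquad\DD z_1=z_2,
\]
started at the origin, with $\Omega=[-1,1]$. Here $W=\R^4$ and $\nu=2$. By Theorem~\ref{thm:main}, the system is accessible for every single order $\alpha\in(0,1)$ other than $1/2$. It is also accessible for every density $\psi$, however tightly concentrated around $1/2$. For the single order $1/2$, the proof of Theorem~\ref{thm:sharp} gives $z_1=y_2^2$ along all trajectories, and accessibility fails.

\section{Conclusions}
\label{sec:conc}

The optimality conditions of References \cite{almeida,nt20,nt21} leave open which terminal states a distributed-order system can attain. For autonomous analytic systems started at an equilibrium, with $q>\nu$, we have shown that the reachable set has dense interior in the smallest invariant affine subspace. This covers every order distribution with a density, and every irrational order. The only distributions for which curved reachable sets can occur are those carried by finitely many rational numbers, and for each of them such sets do occur. In the control-affine case, again with $q>\nu$, the rank condition also determines whether all controls are abnormal, and it characterizes small-time local controllability of odd systems.

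Three questions remain open. We have no criterion for accessibility when $q\le\nu$. For initial states that do not satisfy (H2), we have only a sufficient condition, valid for almost every such state. Lastly, condition \eqref{hermes} is only a sufficient condition for local controllability, and necessary conditions involving the even multi-indices have yet to be found.

\end{document}
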